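# A Tight Exponential Bound for Min-Max Optimization Against a $k$-Step Max-Player

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keswani, Mangoubi, Sachdeva and Vishnoi showed that every smooth and bounded loss has an efficiently computable equilibrium against a max-player who answers each move by ascending until its gradient is small. In their experiments, as is common in practice, the max-player instead takes a fixed number $k$ of steps. We ask whether the equilibrium survives this change when any horizon $k\ge k_0$ may be chosen to suit the loss. For losses in $[0,1]$ and tolerance $\delta$, we give an algorithm that finds an equilibrium with $k\le k_02^{1/\delta}$, for any update rule and in any dimension. This horizon is optimal up to a factor of $32$: for $k_0\ge\mathrm{poly}(1/\delta)$, there is a smooth loss in two variables with no equilibrium for any $k$ between $k_0$ and $k_02^{1/\delta}/32$. Even with no upper limit on $k$, the oracle complexity of finding an equilibrium is $\Theta(k_02^{1/\delta})$ when the remaining parameters are constants. If the max-player instead pays $(t/k)^p$ for $t$ steps, the problem is polynomial for $p\le1$ and needs an exponential horizon for every $p>1$.

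## 1 Introduction

Given convex sets $\mathcal X,\mathcal Y$ and a loss $f:\mathcal X\times\mathcal Y\to[0,1]$ that may be nonconvex in $x$ and nonconcave in $y$, consider the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y).$$
On the hypercube, even a first-order stationary point of this problem takes exponentially many queries to find [1]. Keswani, Mangoubi, Sachdeva and Vishnoi [8], building on [9], obtain a tractable alternative by making the max-player greedy. The min-player draws updates from a proposal distribution $Q$, and the max-player responds by moving uphill for as long as $f$ grows at rate at least $\varepsilon$. At an equilibrium, the max-player has no such move, and a proposal is unlikely to lower the loss by $\delta$ once the response is counted. Such a point can be found with a polynomial, dimension-independent number of oracle calls.

The max-player in the GAN experiments of [8] stops by a different rule: it takes $k$ steps, with $k=1$ or $k=6$. The same rule defines the min-player's objective in Unrolled GANs [10]. The two rules look interchangeable, since gradient ascent reaches slope $\varepsilon$ within $O(1/\varepsilon^2)$ steps. The theorem of [8] lets the algorithm choose its threshold in $[\varepsilon/2,\varepsilon]$, so one might expect an equilibrium for some $k\in[k_0,4k_0]$. This leads to our question:

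*Is there always an equilibrium against a max-player who takes $k$ steps, for some $k$ not much larger than a prescribed $k_0$?*

**Our contributions.** The answer is no, and we determine the necessary horizon up to an absolute constant (Theorem 3.2).

- An algorithm that halves the horizon in each round finds an equilibrium with $k\le k_02^{1/\delta}$. It works for every loss, update rule and proposal distribution.
- For gradient ascent and $k_0\ge\mathrm{poly}(1/\delta)$, there is a smooth loss in two variables with no equilibrium for any $k\in[k_0,k_02^{1/\delta}/32]$. Drawing $k$ at random from this range does not help.
- For a constant learning rate, every randomized algorithm needs $\Omega(k_02^{1/\delta})$ oracle calls, however large a horizon it outputs. This matches the cost of our algorithm.

We then identify where the difficulty begins. If the max-player pays $(t/k)^p$ for taking $t$ steps, equilibria are efficiently computable for $p\le1$, and can require exponentially large $k$ for every $p>1$ (Theorem 3.3). A slope threshold acts like a fixed price per step, which is the boundary case $p=1$.

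Finally, we consider stochastic gradient proposals, the kind used in [8]. Here an equilibrium can take exponentially many queries to find even when one exists for every $k$ (Theorem 3.4).

**Discussion of equilibrium.** We keep the definition of [8] and replace its greedy response by $k$ steps. We also allow the max-player to gain up to $\delta$ at an equilibrium, which only strengthens the lower bounds. The loss without equilibria is otherwise benign: it is unimodal in $y$, and every point $(x,x)$ is a global min-max point. The obstruction is that the min-player can make the max-player restart a slow climb. These are worst-case results, and they do not contradict the experiments of [8].

**Discussion of assumptions.** We normalize $f$ to take values in $[0,1]$, and call it *1-smooth* if its gradient is 1-Lipschitz. Rescaling a $b$-bounded, $L$-smooth loss to this form turns $2^{1/\delta}$ into $4^{b/\delta}$. All oracles are exact.

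Our lower bounds use compact domains, as the definition in [8] permits. Some restriction is needed, because on $\mathbb R^d\times\mathbb R^d$ a joint minimizer of $f$ is trivially an equilibrium. The first-order definition of [8] admits these "min-min" points too, as noted in [9]. Our two-variable loss is defined on all of $\mathbb R^2$, and neither player's moves leave the square on which we study it. So in the unconstrained game, no play started in that square reaches an equilibrium with $k$ in the stated range. On the same loss and proposals, the algorithm of [8] reaches its own equilibrium in polynomial time.

## 2 Related Work

**Greedy max-players.** Mangoubi and Vishnoi [9] introduced greedy equilibria with a second-order max-player, and [8] gave the first-order, dimension-independent version. In both, a condition on derivatives decides when the max-player stops. We use their idea of sampling proposals and accepting those that lower the loss after the response.

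**Max-players with a step budget.** Metz et al. [10] introduced the $k$-step objective studied here, without a convergence guarantee. Fiez, Jin, Netrapalli and Ratliff [6] find stationary points of the min-player's objective against a $k$-step adversary that is initialized afresh at every interaction. That adversary carries no state, so no equilibrium condition is imposed on it. We are not aware of earlier bounds on the horizon needed for an equilibrium when the max-player continues from its current point.

**Costly responses.** Farnia and Ozdaglar [5] define proximal equilibria by charging the max-player quadratically for its displacement, and prove existence for certain GANs. Halpern and Pass [7] show that charging for computation can destroy Nash equilibria. The role of subadditivity in Theorem 3.3(a) is that of the triangle inequality in Ekeland's variational principle [4].

**Techniques.** Our upper bound is a pigeonhole argument over scales, in the spirit of the finite convergence principle [12]. Functions built to delay gradient methods appear in [2, 3]. Ours must follow a prescribed learning curve from every starting point. Hiding a small perturbation from an oracle is a classical method [11]. Theorem 3.4 is a reduction from [1], and all other proofs are self-contained.

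## 3 Theoretical Results

### 3.1 Framework and Equilibrium

A proposal distribution $Q_{x,y}$ is a distribution over updates $\Delta$ with $x+\Delta\in\mathcal X$. In [8], $\mathcal L_\varepsilon(x,y)$ denotes the largest value of $f(x,\cdot)$ reachable from $y$ by a path along which it grows at rate at least $\varepsilon$. A point $(x,y)$ is an equilibrium there if
$$\mathcal L_\varepsilon(x,y)=f(x,y)\qquad\text{and}\qquad\Pr_{\Delta\sim Q_{x,y}}\big[\mathcal L_\varepsilon(x+\Delta,y)<\mathcal L_\varepsilon(x,y)-\delta\big]\le\omega .$$

We describe the max-player by an *update rule* $A_x:\mathcal Y\to\mathcal Y$. By *gradient ascent* we mean the rule
$$A_x(y)=\Pi_{\mathcal Y}\big(y+\eta\nabla_yf(x,y)\big),\qquad 0<\eta\le1,$$
where $\Pi$ is Euclidean projection. The loss after $k$ steps is
$$U_k(x,y):=f\big(x,A_x^k(y)\big).$$

**Definition 3.1.** Given $\delta,\omega$ and $Q$, a point $(x,y)$ is a *$k$-step equilibrium* if
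$$U_k(x,y)\le f(x,y)+\delta,\tag{1}$$
$$\Pr_{\Delta\sim Q_{x,y}}\big[U_k(x+\Delta,y)<U_k(x,y)-\delta\big]\le\omega.\tag{2}$$

**The role of $k_0$.** For small $k$, condition (1) can hold merely because the max-player has no time to move. We therefore require $k\ge k_0$ for a given integer $k_0$. For unconstrained gradient ascent on a 1-smooth loss, (1) implies that one of the $k$ iterates has gradient norm at most $\sqrt{2\delta/(\eta k_0)}$. Thus $k_0$ plays the role of $1/\varepsilon^2$.

**The baseline in (2).** One could compare $U_k(x+\Delta,y)$ with $f(x,y)$ instead, as the acceptance test of [8] does. By (1), an equilibrium in that sense satisfies Definition 3.1 with tolerance $2\delta$. The lower bounds therefore remain exponential.

### 3.2 Algorithm

> **Algorithm 1** (Horizon halving)
>
> **input:** oracles for $f$, $A$ and $Q$; initial point $(x_0,y_0)$; parameters $k_0,\delta,\omega$
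>
> Set $n\leftarrow\lceil1/\delta\rceil$ and $(x,z)\leftarrow(x_0,y_0)$. For each round $i=0,\dots,n-1$:
>
> 1. Set $k\leftarrow k_02^{n-1-i}$, $\;y\leftarrow A_x^k(z)$ and $V_i\leftarrow U_k(x,y)$.
> 2. If $f(x,y)<V_i-\delta$, go to the next round with $(x,z)$ unchanged.
> 3. Draw $r_i=\lceil(i+3)/\omega\rceil$ independent proposals $\Delta\sim Q_{x,y}$.
> 4. If one of them has $U_k(x+\Delta,y)<V_i-\delta$, set $(x,z)\leftarrow(x+\Delta,y)$. Otherwise **return** $(x,y,k)$.

**Overview of the algorithm.** Each round runs the max-player for $2k$ steps and tests the midpoint of the run. If the midpoint violates (1), the first half of the run ends more than $\delta$ below the whole run. If it violates (2), some proposal starts a run of $k$ steps that ends equally low. Either failure gives a run that is half as long and ends lower by more than $\delta$. This can happen fewer than $1/\delta$ times.

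### 3.3 Convergence Guarantee and Lower Bounds

The lower bounds in Theorems 3.2 and 3.3 share the following *planar setting*:

- The max-player uses gradient ascent with any $\eta\in(0,1]$.
- The parameters satisfy $\delta\le1/10$, $\omega\le9/10$ and $k_0\ge C\eta^{-2}\delta^{-9}$, for an absolute constant $C$.
- The domains are $\mathcal X=\mathcal Y=[0,D]$, where $D=O(\delta^{-2})$ is fixed in Section 5.
- The proposed point $x+\Delta$ is uniform on $[0,D]$.

**Theorem 3.2 (Main result).**

**(a)** *For any $f:\mathcal X\times\mathcal Y\to[0,1]$, any $A$ and $Q$, any $k_0\ge1$ and any $\delta,\omega\in(0,1)$, Algorithm 1 returns a point and a horizon $k\in[k_0,k_02^{1/\delta}]$ after $O(k_02^{1/\delta}/\omega)$ oracle calls. With probability at least $9/10$, the point is a $k$-step equilibrium.*

**(b)** *In the planar setting, there is a 1-smooth loss with no $k$-step equilibrium for any $k\in[k_0,\,k_02^{1/\delta}/32]$. This remains true if $U_k$ is replaced in Definition 3.1 by its average over any distribution of horizons in this range.*

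**(c)** *In the planar setting, suppose that a randomized algorithm queries values and gradients of a 1-smooth loss and, with probability at least $9/10$, outputs some $k\ge k_0$ together with a $k$-step equilibrium. Then it makes $\Omega(\eta k_02^{1/\delta})$ queries in the worst case.*

For constant $\eta$ and $\omega$, parts (a) and (c) give oracle complexity $\Theta(k_02^{1/\delta})$. Part (a) uses no structure on $\mathcal Y$, so the state $y$ may include momentum, ADAM statistics or a fixed random seed.

**Prices in place of budgets.** For $p>0$, let $t$ be the largest integer maximizer of $U_t(x,y)-(t/k)^p$ over $t\ge0$. Since $f$ takes values in $[0,1]$, we have $t\le k$. Define the response and the resulting loss by
$$B_x(y):=A_x^t(y),\qquad U_{k,p}(x,y):=f\big(x,B_x(y)\big).$$
A *$(k,p)$-equilibrium* is a point satisfying Definition 3.1 with $U_{k,p}$ in place of $U_k$. Informally, a step budget is the case $p=\infty$.

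**Theorem 3.3.**

**(a)** *Let $p\le1$. For any $f$, $A$, $Q$ and $k\ge1$, a $(k,p)$-equilibrium can be found with probability at least $9/10$ using $O\big(\frac{k}{\delta\omega}\log\frac2\delta\big)$ oracle calls.*

**(b)** *Let $p>1$. There are $c_p,\delta_p>0$ such that, in the planar setting with $\delta\le\delta_p$, some 1-smooth loss has no $(k,p)$-equilibrium for any $k\in[k_0,k_02^{c_p/\delta}]$.*

**Stochastic gradient proposals.** For a finite sum $f=\frac1d\sum_{j=1}^df_j$, consider the proposal $x+\Delta=\Pi_{\mathcal X}(x-\nabla_xf_j(x,y))$ with $j$ uniform. Let the max-player use gradient ascent with $\eta=1$.

**Theorem 3.4.** *For all large $d$, there are $\delta,\omega\ge1/\mathrm{poly}(d)$, boxes $\mathcal X,\mathcal Y\subset\mathbb R^{d^2}$, and a family of such sums, with each $f_j$ 1-smooth and $[0,1]$-valued, for which the following holds. Every loss in the family has a $k$-step equilibrium for every $k$. However, a deterministic algorithm that finds one, for a horizon $1\le k\le2^d$ of its choice, needs $2^{d^{\Omega(1)}}$ value and gradient queries in the worst case.*

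We outline the proof of Theorem 3.2 next and give it in full in Section 5. Theorems 3.3 and 3.4 are proved in Appendices A and B. Appendix C shows that a horizon of $2^{\Omega(1/\delta)}$ can be necessary even for a quadratic loss, with $k_0=1$ and short proposals.

## 4 Proof Overview for Theorem 3.2

Part (a) follows the halving argument of Section 3.2. For the lower bounds, we want a loss on which halving a run always lowers its final value by about $\delta$. This calls for a logarithmic learning curve.

**A logarithmic curve has no equilibrium.** Suppose that every point $(x,y)$ has an *age* $t$, at which the loss is $\beta\log_2t$. Suppose also that each step of the max-player adds one to the age, and that a typical proposal resets the age to zero. At age $t$, the two players can gain
$$\beta\log_2\frac{t+k}{t}\qquad\text{and}\qquad\beta\log_2\frac{t+k}{k},$$
respectively. Since $(t+k)^2\ge4tk$, these gains sum to at least $2\beta$. If $\beta>\delta$, one of the players gains more than $\delta$. The argument fails only when the curve reaches the upper bound on $f$, which takes about $2^{1/\beta}$ steps.

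**Realizing the curve.** We take $f(x,y)=\phi(|x-y|)$ with $\phi$ decreasing, so that the max-player chases the min-player. The graph of $\phi$ is a staircase. Its risers account for almost all of the height, and its nearly flat treads for almost all of the time. Choosing the slopes of the treads gives the desired curve on an interval of polynomial length. A proposal far from $y$ sends the max-player back to the bottom.

**Hiding the equilibrium.** We plant a zero of the gradient in one tread, changing $\phi$ only over a distance of eight steps. For every horizon, all equilibria then have nearly the same loss as this trap. An algorithm must therefore learn the height of the trap, and there are $\Omega(\eta k_02^{1/\delta})$ places to look.

## 5 Proof of Theorem 3.2

**Setting parameters.** Steps 2–4 use the following parameters:

1. $N=\lceil11/\delta^2\rceil$, $\;h=1/(N+2)$ and $\xi=5/N$, so that $\xi<\delta^2/2$;
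2. $\ell=2N+1$ and $D=200\ell$;
3. $\beta=\delta+\delta^2$ and $t_0=k_0/4$.

The only properties of $\beta$ and $t_0$ used in Step 2 are
$$1/N\le\beta\le1,\qquad t_0\ge C_0N^4/\eta^2,\tag{3}$$
where $C_0$ is a large absolute constant. They hold when $C$ is large enough. For $v\in(0,1]$, define
$$\Lambda_v(t):=\min\big\{v,\ \beta\log_2\max(1,t/t_0)\big\},\qquad\Lambda:=\Lambda_1 .$$
These functions are nondecreasing and $(2/t_0)$-Lipschitz.

Call $x'$ *far* from $y$ if $|x'-y|\ge\ell$. A proposal is far from $y$ with probability at least $1-2\ell/D=0.99>\omega$. Hence (2) implies that
$$U_k(x',y)\ge U_k(x,y)-\delta\quad\text{for some }x'\text{ far from }y.\tag{4}$$

### 5.1 Step 1: Analyzing Algorithm 1

*Proof of Theorem 3.2(a).* Consider round $i$, with horizon $k$. The pair $(x,z)$ at the start of the round satisfies $V_i=U_{2k}(x,z)$. If the round does not return, then the pair $(x,z)$ at its end satisfies
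$$U_k(x,z)<V_i-\delta.$$
In Line 2 this holds because $U_k(x,z)=f(x,y)$, and in Line 4 it is the acceptance condition. The next horizon is $k/2$, so the left-hand side equals $V_{i+1}$ when $i<n-1$. If no round returned, the final pair would satisfy $U_{k_0}(x,z)<1-n\delta\le0$, which is impossible. So the algorithm returns, with $k_0\le k\le k_02^{n-1}\le k_02^{1/\delta}$.

The output passed Line 2, so it satisfies (1). Now condition on the history before Line 3 of round $i$. If the current point violates (2), it is returned with probability at most $(1-\omega)^{r_i}\le e^{-i-3}$. These probabilities sum to less than $1/10$.

Round $i$ makes $O(r_ik_02^{n-1-i})$ oracle calls. Summing over $i$ gives $O(k_02^{1/\delta}/\omega)$. ∎

Replacing Lines 3–4 by an exact test over all of $\mathcal X$ shows more. For some $k$ in the same range, there is a point that satisfies (1) and at which no deviation at all lowers $U_k$ by more than $\delta$.

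### 5.2 Step 2: Constructing a Loss with a Logarithmic Learning Curve

For $1\le j\le N$, let $t_j=t_02^{j/(N\beta)}$, so that $\Lambda(t_j)=j/N$. Let $\tau_1=t_1$, and $\tau_j=t_j-t_{j-1}$ for $j\ge2$. Define the slopes
$$s_0=h/D,\qquad s_j=1/(\eta\tau_j)\quad(1\le j\le N).$$
We have $t_0/(2N)\le\tau_j\le t_N$, so (3) gives
$$1/t_N\le s_j\le h/3\qquad(0\le j\le N).\tag{5}$$

Divide $[1,\ell]$ into *risers* $R_j=[\ell-2j+1,\ell-2j+2]$ and *treads* $I_j=[\ell-2j,\ell-2j+1]$, for $1\le j\le N$. Moving from $\ell$ toward $0$, one meets $R_1,I_1,\dots,R_N,I_N$ in this order. Define a continuous function $g:[0,\infty)\to[0,\infty)$ as follows.

- On $[0,1]$, let $g(u)=s_Nu$.
- On $I_j$, let $g=s_j$.
- On $R_j$, let $g$ equal $s_j$ at the left end, $s_{j-1}$ at the right end, and $\mu_j:=2h-(s_{j-1}+5s_j)/2$ at the midpoint. Interpolate linearly.
- On $[\ell,D]$, let $g=s_0$. Let $g$ decrease linearly to $0$ on $[D,D+1]$ and vanish afterwards.

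By (5), $\mu_j\in[h,2h]$. Hence $g$ is $\frac12$-Lipschitz and positive on $(0,D]$. The choice of $\mu_j$ gives $\int_{R_j\cup I_j}g=h$. Set
$$\phi(u)=\int_u^\infty g(w)\,dw,\qquad f(x,y)=\phi(|x-y|).$$
Since $\phi(\ell)\le h$ and $\int_0^1g\le h$, we have $0\le f\le(N+2)h=1$. Since $g(0)=0$ and $g$ is $\frac12$-Lipschitz, $f$ is 1-smooth on $\mathbb R^2$.

A step of gradient ascent moves $y$ toward $x$. It changes the distance $u=|x-y|$ to
$$a(u)=u-\eta g(u)\in[u/2,u].$$
In particular, the projection is never active.

Define the *age* at distance $u$ by
$$T(u)=\sum_{j=1}^N\tau_j\cdot\mathrm{length}\big(I_j\cap[u,\infty)\big).$$
Then $T=0$ on $[\ell,D]$, so far proposals have age zero. Also $T=t_N$ on $[0,1]$.

On $R_j\cup I_j$ we have $(j-1)h\le\phi\le(j+1)h$ and $(j-1)/N\le\Lambda(T)\le j/N$. Since $|jh-j/N|\le2/N$, it follows that
$$|\phi(u)-j/N|\le3/N,\qquad|\Lambda(T(u))-j/N|\le1/N\qquad(u\in R_j\cup I_j).\tag{6}$$
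The same bounds hold on $[\ell,D]$ with $j=0$, and on $[0,1]$ with $j=N$.

**Lemma 5.1.** *For all $x,y\in[0,D]$ and all integers $k\ge0$,*
$$\big|U_k(x,y)-\Lambda\big(T(|x-y|)+k\big)\big|\le\xi .$$

*Proof.* Let $u_0=|x-y|$ and $u_{i+1}=a(u_i)$. Consider a step from $u>1$. On $[a(u),u]$, the function $g$ lies between $g(u)/2$ and $3g(u)/2$. Therefore
$$\frac23\le\int_{a(u)}^u\frac{dw}{\eta g(w)}\le2.\tag{7}$$
We have $-T'=1/(\eta g)$ on the treads and $T'=0$ elsewhere, so the step increases $T$ by an amount in $[0,2]$. If the step stays within one tread, the increase is exactly $1$. Call all other steps from $u>1$ *irregular*. We count them by their starting point.

- At most $N$ start in a tread, since each of these leaves its tread.
- At most $1+D/(\eta s_0)=O(N^3/\eta)$ start in $[\ell,D]$.
- At most $O(\eta^{-1}N\ln t_N)$ start in any one riser. Indeed, on a half-riser where $g$ runs linearly from $s$ to $\mu_j$, (5) gives
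$$\int\frac{dw}{g(w)}=\frac{\ln(\mu_j/s)}{2(\mu_j-s)}\le\frac{3\ln t_N}{4h}.$$
All but one of the steps starting in the riser stay inside it, so the bound follows from (7).

Now $\ln t_N\le N+\ln t_0\le5t_0^{1/4}$ and $N\le t_0^{1/4}$. The number of irregular steps is thus at most some $E=O(\eta^{-1}N^2t_0^{1/4})$. By (3), $E\le t_0/(2N)$ when $C_0$ is large.

If $u_0,\dots,u_{k-1}>1$, we conclude that $|T(u_k)-T(u_0)-k|\le E$. As $\Lambda$ is $(2/t_0)$-Lipschitz,
$$\big|\Lambda(T(u_k))-\Lambda(T(u_0)+k)\big|\le1/N.\tag{8}$$
This covers every $k$ up to and including the first with $u_k\le1$. From then on, the first term equals $1$, while the second is nondecreasing and at most $1$. Hence (8) holds for all $k$. Since $U_k(x,y)=\phi(u_k)$, combining (6) and (8) gives an error of at most $5/N$. ∎

### 5.3 Step 3: Ruling Out Equilibria with a Short Horizon

**Proposition 5.2.** *Let $t\ge0$ and $k\ge4t_0$. If $\min\{\Lambda_v(t),\Lambda_v(k)\}\le v-2\beta$, then*
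$$2\Lambda_v(t+k)-\Lambda_v(t)-\Lambda_v(k)\ge2\beta .$$

*Proof.* If $\Lambda_v(t+k)=v$, this is immediate from the hypothesis. Otherwise none of the three terms is truncated at $v$. If $t\le t_0$, the left-hand side is at least $\Lambda_v(k)=\beta\log_2(k/t_0)\ge2\beta$. If $t>t_0$, it equals $\beta\log_2\frac{(t+k)^2}{tk}\ge2\beta$. ∎

*Proof of Theorem 3.2(b).* Let $k_0\le k\le k_02^{1/\delta}/32$. Then $k\ge4t_0$, and
$$\Lambda(k)\le\beta(1/\delta-3)=1+\delta-3\beta\le1-2\beta .$$
Take any $(x,y)$ and any $x'$ far from $y$. Lemma 5.1 and Proposition 5.2, with $v=1$ and $t=T(|x-y|)$, give
$$\big[U_k(x,y)-f(x,y)\big]+\big[U_k(x,y)-U_k(x',y)\big]\ge2\beta-4\xi>2\delta.\tag{9}$$
So (1) and (4) cannot both hold. Inequality (9) is preserved by averaging over $k$, which proves the claim for random horizons. ∎

### 5.4 Step 4: Bounding the Number of Oracle Calls from Below

Pack each tread $I_j$ with closed *cells* of length $8s_j$ that have disjoint interiors. There is room for $\lfloor1/(8s_j)\rfloor\ge\eta\tau_j/16$ of them. We say that these cells have *level* $j/N$.

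For a cell $J=[w,w+8s_j]$, let $g^J$ agree with $g$ outside $J$. On $J$, let $g^J$ interpolate linearly between the values
$$s_j,\ \ 2s_j,\ \ s_j,\ \ 0,\ \ s_j\qquad\text{at}\qquad w,\ \ w+2s_j,\ \ w+4s_j,\ \ w+6s_j,\ \ w+8s_j .$$
Then $g^J$ is nonnegative and $\frac12$-Lipschitz, and $\int_Jg^J=\int_Jg$. Define $\phi^J$ and $f^J$ from $g^J$ as before. The loss $f^J$ is 1-smooth, and (6) holds for $\phi^J$. Moreover, $f^J$ has the same value and gradient as $f$ unless $|x-y|$ lies in the interior of $J$.

**Lemma 5.3.** *Let $J$ have level $v$, and let $k\ge k_0$. Every $k$-step equilibrium $(x,y)$ of $f^J$ satisfies*
$$v-3\delta\le f^J(x,y)\le v+2\delta .$$

*Proof.* Write $U^J_k$ for the $k$-step loss of $f^J$. Let $J\subset I_j$, and let $u^\ast=w+6s_j$ be the zero of $g^J$ in $J$. We first show that, for all integers $i\ge0$,
$$\big|U_i^J(x,y)-\Lambda_v\big(T(u_0)+i\big)\big|\le\xi\qquad\text{whenever }u_0=|x-y|\ge u^\ast.\tag{10}$$

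The map $u\mapsto u-\eta g^J(u)$ is increasing and fixes $u^\ast$, so the trajectory never passes $u^\ast$. Up to and including its first point in $I_j$, it coincides with the trajectory for $f$. Before it enters $I_j$ we have $\Lambda(T(u_i))\le v$, so (10) follows from (6) and (8).

Once the trajectory enters $I_j$, it stays there, and (6) gives $|U_i^J-v|\le3/N$. Applying (6) and (8) at the time of entry gives $v-2/N\le\Lambda_v(T(u_0)+i)\le v$ from then on. This proves (10).

Now let $(x,y)$ be an equilibrium, and take $x'$ from (4). Gradient ascent does not decrease $f^J$, so (10) gives
$$f^J(x,y)\le U_k^J(x,y)\le U_k^J(x',y)+\delta\le v+\xi+\delta\le v+2\delta .$$

Suppose that $f^J(x,y)<v-3\delta$. Since $\phi^J(u^\ast)\ge v-3/N$, we have $|x-y|\ge u^\ast$. By (10), the age $t=T(|x-y|)$ satisfies $\Lambda_v(t)\le v-3\delta+\xi\le v-2\beta$. Proposition 5.2 and (10) then yield (9) for $f^J$. This contradicts (1) and (4). ∎

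*Proof of Theorem 3.2(c).* Form two groups of cells: those with level in $(1-\delta,1]$, and those with level in $(1-7\delta,1-6\delta]$. Consider the group with levels in $(\alpha-\delta,\alpha]$. The sum of its $\tau_j$ telescopes. Using $1/N\le\delta/2$ and $(1-7\delta)/\beta\ge1/\delta-8$, we get
$$\sum_j\tau_j\ \ge\ t_0\big(2^{(\alpha-\delta/2)/\beta}-2^{(\alpha-\delta)/\beta}\big)\ \ge\ t_0\,2^{1/\delta-8}\big(2^{1/4}-1\big).$$
So each group contains at least $M=\Omega(\eta k_02^{1/\delta})$ cells.

Choose a group uniformly, choose a cell $J$ uniformly within it, and give the algorithm the loss $f^J$. By Lemma 5.3, all equilibria have loss greater than $1-4\delta$ if $J$ is in the first group, and at most $1-4\delta$ if it is in the second. Suppose the algorithm makes at most $q$ queries. One more query, at its output, then identifies the group with probability at least $9/10$.

Fix the algorithm's random bits and run this procedure on the unperturbed loss $f$. Its queries meet the interiors of at most $q+1$ cells. For every other cell $J$, the run on $f^J$ is identical and names the same group. The success probability is therefore at most $\frac12+\frac{q+1}M$. Hence $q+1\ge\frac25M$. ∎

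## 6 Conclusion and Future Directions

The efficiency of greedy min-max equilibria depends on how the max-player decides to stop. A slope threshold or a subadditive price gives a response that the max-player has no wish to continue, and an equilibrium is then easy to find. A step budget lacks this property, and in the worst case the horizon must grow by a factor of $\Theta(2^{1/\delta})$.

We do not know the best exponent $c_p$ for finite $p>1$. It is also open what horizon is needed when the max-player uses fresh stochastic gradients and $U_k$ is an expectation. Finally, the boxes in Theorem 3.4 are exponentially wide, and it would be interesting to prove that theorem on the unit cube.

## A Equilibrium When the Max-Player Pays for Its Steps

Write $c(t)=(t/k)^p$.

*Proof of Theorem 3.3(a).* For $p\le1$, the cost $c$ is subadditive. Let $y'=B_x(y)=A_x^t(y)$. Since $t$ is the largest maximizer, every $s\ge1$ satisfies
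$$U_s(x,y')-f(x,y')<c(t+s)-c(t)\le c(s).$$
Hence $B_x(y')=y'$. So $U_{k,p}(x,y')=f(x,y')$, and (1) holds at $(x,y')$.

The accept-reject argument of [8] now applies. Let $n=\lceil1/\delta\rceil$ and start at $(x_0,B_{x_0}(y_0))$. At the current point $(x,y)$, draw $r=\lceil\omega^{-1}\ln(10n)\rceil$ proposals. If one of them has $U_{k,p}(x+\Delta,y)<f(x,y)-\delta$, move to $(x+\Delta,B_{x+\Delta}(y))$. Otherwise return $(x,y)$.

Each move lowers $f$ by more than $\delta$, so at most $n$ points are visited. All of them satisfy (1). A visited point that violates (2) is returned with probability at most $(1-\omega)^r\le1/(10n)$. Each response costs $O(k)$ oracle calls, for a total of $O(knr)$. ∎

*Proof of Theorem 3.3(b).* Since $p>1$, we can fix $\theta\in(0,\frac12]$ with $(2\theta)^p\le\theta/10$. Use the loss of Section 5.2 with the same $N$, but with
$$\beta=40\delta/\theta,\qquad t_0=\theta k_0\beta^{1/p}/2 .$$
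For small $\delta$ we have $80\delta\le\beta\le1$ and $t_0\ge20\delta k_0$. So (3) holds, and Lemma 5.1 applies with error $\xi\le\delta$.

Let $k_0\le k\le\frac\theta{12}k_02^{1/\beta}$. For $c_p=\theta/80$ and small $\delta$, this range contains $[k_0,k_02^{c_p/\delta}]$. Put $m=k\beta^{1/p}$. Then
$$c(t)=\beta(t/m)^p,\qquad2t_0\le\theta m,\qquad6m\le t_02^{1/\beta}.$$
In particular, $\Lambda(t)=\beta\log_2(t/t_0)$ on $[t_0,6m]$.

First, the response to a far proposal takes $t\le4m$ steps. To see this, assume $t\ge2$ and compare $t$ with $\lfloor t/2\rfloor\ge t/3$. Stopping at the earlier time saves at least $c(t)/2$ in cost. By Lemma 5.1, it gives up at most $\beta\log_23+2\delta$ in loss. So $c(t)\le2\beta\log_23+4\delta\le4\beta$, which implies $t\le4m$.

Now suppose that $(x,y)$ is a $(k,p)$-equilibrium, and let $T$ be its age. As in (4), some far $x'$ satisfies
$$f(x,y)\le U_{k,p}(x,y)\le U_{k,p}(x',y)+\delta.$$
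Lemma 5.1 gives $\Lambda(T)\le\Lambda(4m)+3\delta<\Lambda(5m)$, so $T<5m$.

Consider taking $s=\lceil\theta m\rceil\le2\theta m$ steps from $(x,y)$. If $T\ge t_0$, then
$$\Lambda(T+s)-\Lambda(T)\ge\beta\log_2(1+\theta/5)\ge\beta\theta/5.$$
If $T<t_0$, the same difference is at least $\Lambda(2t_0)=\beta$. The cost is $c(s)\le\beta(2\theta)^p\le\beta\theta/10$. The gain net of cost is therefore at least $\beta\theta/10-2\delta=2\delta$. The best response does at least as well, so $U_{k,p}(x,y)\ge f(x,y)+2\delta$. This contradicts (1). ∎

## B Hardness for Stochastic Gradient Proposals

Let $F:[0,1]^d\times[0,1]^d\to[0,1]$ be 1-Lipschitz and 1-smooth. Call $(u,w)$ *$\gamma$-stationary* if, for all coordinates $i$ and all $z\in[0,1]$,
$$-\partial_{u_i}F(u,w)\,(z-u_i)\le\gamma\qquad\text{and}\qquad\partial_{w_i}F(u,w)\,(z-w_i)\le\gamma .$$
We use the following result, with the range of $F$ rescaled from $[-1,1]$ to $[0,1]$.

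**Theorem B.1 ([1, Theorem 6.1]).** *For some $\gamma=1/\mathrm{poly}(d)$, every deterministic algorithm that finds a $\gamma$-stationary point of such a function needs $2^{d^{\Omega(1)}}$ queries to $F$ and $\nabla F$ in the worst case.*

We also need a standard estimate for one projected gradient step.

**Proposition B.2.** *Let $G$ be 1-smooth on $[0,1]^d$, let $\rho\in(0,1]$, and let $w^+=\Pi(w+\rho\nabla G(w))$. Then $G(w^+)\ge G(w)$. If $\partial_iG(w)(z-w_i)\ge\kappa$ for some $i$ and some $z,\kappa\in[0,1]$, then $G(w^+)\ge G(w)+\rho\kappa^2/2$.*

*Proof.* The point $w^+$ maximizes $\langle\nabla G(w),w'-w\rangle-\|w'-w\|^2/(2\rho)$ over $w'$ in the cube. By smoothness, $G(w^+)-G(w)$ is at least this maximum. Take $w'=w$ for the first claim, and $w'=w+\rho\kappa(z-w_i)e_i$ for the second. ∎

*Proof of Theorem 3.4.* We use $d$ copies of $F$, in which the max-player moves at geometrically decreasing speeds. Let
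$$\mathcal X=\big([0,1]^d\big)^d,\qquad\mathcal Y=\prod_{j=1}^d[0,2^j]^d,\qquad f_j(x,y)=F(x_j,2^{-j}y_j),$$
and set $\delta=\gamma^4/(200d^2)$ and $\omega=1/(2d)$. In the variables $2^{-j}y_j$, gradient ascent on $f$ acts separately on each block. In block $j$, it is projected gradient ascent on $F(x_j,\cdot)$ with step size $\eta_j=4^{-j}/d$.

By Brouwer's theorem, $F$ has an exact stationary point $(u,w)$. At the point with $x_j=u$ and $y_j=2^jw$ for all $j$, neither player moves. This point is a $k$-step equilibrium for every $k$.

Now let $(x,y)$ be any $k$-step equilibrium with $1\le k\le2^d$. For large $d$ we have $k\eta_d\le\gamma^2/(4d)\le k\eta_1$. So there is an index $j$, determined by $k$, with
$$\frac{\gamma^2}{16d}\le\sigma:=k\eta_j\le\frac{\gamma^2}{4d}.$$
We claim that $(u,w)=(x_j,2^{-j}y_j)$ is $\gamma$-stationary. Since $F$ is 1-Lipschitz, $k$ steps in this block move $w$ by at most $\sigma$, whatever the value of $x_j$.

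Suppose that $\partial_{w_i}F(u,w)(z-w_i)>\gamma$. At each of the $k$ iterates, the corresponding quantity is at least $\gamma-2\sigma\ge\gamma/2$. By Proposition B.2, the value of $f_j$ rises by at least
$$\sigma\gamma^2/8\ge\gamma^4/(128d)>d\delta,$$
and no other block decreases. This contradicts (1).

Suppose instead that $-\partial_{u_i}F(u,w)(z-u_i)>\gamma$. With probability $1/d>\omega$, the proposal updates block $j$. By Proposition B.2 applied to $-F(\cdot,w)$, this lowers $f_j$ by at least $\gamma^2/2$. The response regains at most $\sigma$. Without the proposal, $f_j$ would not have decreased, and the other blocks evolve identically in both cases. So $U_k$ drops by at least $(\gamma^2/2-\sigma)/d>\delta$. This contradicts (2).

Each query to $f$, to some $f_j$, or to their gradients can be answered with at most $d$ queries to $F$ or $\nabla F$. Theorem B.1 completes the proof. ∎

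## C A Quadratic Loss that Needs an Exponential Horizon

On the boxes $|x_j|\le d^{-1/2}$ and $|y_j|\le2^jd^{-1/2}$, for $0\le j<d$, consider
$$f(x,y)=1-\frac14\sum_{j=0}^{d-1}\big(x_j-2^{-j}y_j\big)^2 .$$
This loss is 1-smooth, takes values in $[0,1]$, and is concave in $y$. Let the max-player use gradient ascent with $\eta=1$. Let a proposal reset one uniformly chosen coordinate of $x$ to $\pm d^{-1/2}$, with a uniform sign. Proposals thus have length at most $2/\sqrt d$.

**Proposition C.1.** *If $\delta<1/(36d)$ and $\omega<1/(2d)$, then $f$ has no $k$-step equilibrium for any $1\le k\le4^{d-1}$.*

*Proof.* Choose $j$ with $4^{j-1}<k\le4^j$, and let $r=x_j-2^{-j}y_j$. The projection is never active, so $k$ steps multiply $r^2$ by
$$q=\big(1-4^{-j}/2\big)^{2k}\in[1/4,\,4/5].$$
No coordinate's contribution to $f$ decreases, so the max-player gains at least $(1-q)r^2/4\ge r^2/20$. Condition (1) therefore forces $r^2\le20\delta$.

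One of the two resets of $x_j$ makes the squared residual at least $1/d$. That proposal has probability at least $1/(2d)>\omega$, and it lowers $U_k$ by at least
$$\frac q4\Big(\frac1d-20\delta\Big)>\delta .$$
So (2) fails. ∎
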